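# Search for Smart Evaders with Sweepers of Unequal Speeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smart evaders of speed at most $V_T$ start in a disk of radius $R_0$ and are sought by $N$ agents carrying line sensors of length $2r$. For identical agents, Francos and Bruckstein proposed the lower bound $V_{LB}=\pi R_0V_T/(Nr)$ on the sweeping speed. We ask what changes when the speeds may differ. If only the mean speed is limited, and $N\to\infty$ with the total sensor length fixed, we show that the critical mean speed tends to $\max(V_{LB}-V_T,0)$, and we find the limiting optimal search time. We then consider a few fast agents helped by many agents of speed $V>0$, whose total sensor length is small compared with $R_0$. To first order in that length, each slow agent lowers the total speed required of the fast ones by $\sqrt{V^2+V_T^2}$ if the evaders must be confined near their initial disk. If they only have to be detected, the saving is $V+V_T$ for $V\le V_T$ and $\sqrt{V^2+3V_T^2}$ for $V\ge V_T$. For such swarms detection therefore needs less speed than confinement, and it is achieved by herding the evaders across the plane. We also find the optimal search time to the same order.

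## I. Introduction

A search team often contains vehicles of very different speeds, such as an aircraft and a fleet of boats. Against static targets, an agent is naturally valued by the area it sweeps per unit time. Against smart targets, which know the search plan and maneuver to defeat it, a sensor is also an obstacle. This paper asks how much a slow agent is then worth.

Barrier patrols go back to Koopman [1]. Washburn [2] showed that a guard of speed $V$ and sensing radius $r$ cannot protect a channel wider than $2r\sqrt{V^2+V_T^2}/V_T$. Boergens [3] recently showed that a lone fast guard falls short of this width against smart intruders. McGee and Hedrick [4] designed guaranteed searches in the plane with disk sensors. Bressan, Chiri and Salehi [5], [6] studied a continuum model in which an expanding set is cleared at a bounded rate. Unequal speeds have been considered in fence patrolling [7], [8] and in the search for a static target [9].

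Francos and Bruckstein [10] studied a swarm of identical agents around a disk. By comparing the swept area with the growth of the evader region, they obtained the bound

$$V_{LB}=\frac{\pi R_0V_T}{Nr}.$$

Their circular pincer process needs speed $2V_{LB}$, and their spiral process needs about $V_{LB}+V_T$ for large fast swarms. Later papers compare pincer and same-direction sweeps [11] and divide a fixed total sensor length among the agents [12], again with a common speed. We know of no earlier treatment of this problem with unequal speeds.

We use the scenario of [10]. Agent $i$ carries a segment of length $2r$ centered at $x_i(t)$. Its speed is measured at the center, and its orientation varies continuously but is otherwise unrestricted. The initial placement is free, and sensors may overlap, as when the agents fly at different heights. An evader is any path of speed at most $V_T$ that starts in the disk of radius $R_0$. It is detected when it meets a sensor.

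The *detection task* is to detect every evader by a finite time, called the search time. The *confinement task with margin $d$* is to keep every undetected evader within distance $R_0+d$ of the original center at all times. Critical speeds and optimal times are infima over all sweep processes.

We first correct the universal bound, which can fail because it ignores the blocking effect of the sensors. We show that the corrected bound is attained by large swarms of fixed total sensor length that may divide a speed budget freely. We then treat swarms with two fixed speeds, when the fast agents are few and the total sensor length is small. For these we find the critical speed of each task and the optimal search time, to first order in the sensor length. Confinement is presented in [10] as the simpler task, but for these swarms it needs the higher speed.

Several tools are borrowed. The balance of areas is from [10], and the effort of a moving boundary is from [5], [6]. Our lower bounds let the evaders follow the vector field of the mass transport proof of the isoperimetric inequality, which goes back to Gromov (see [13]). A concavity step in Appendix C adapts the argument behind Washburn's bound.

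Section II proves the universal bound. Section III treats a shared speed budget, and Section IV treats two speeds. Section V compares the processes, and Section VI concludes. Three technical proofs are given in the appendices.

## II. A Universal Bound for Unequal Speeds

Theorems are stated in physical units. In lemmas and proofs we take $R_0=V_T=1$. We write $\ell=2r$ for the length of one sensor, $L=N\ell$ for the total length, and $B(c,R)$ for an open disk.

For lower bounds we enlarge sensor $i$ to the closed disk $D_i(t)$ of radius $r$ about $x_i(t)$. Let $K_t$ be the set of positions at time $t$ of evaders that start in $B(0,1)$ and have avoided all these disks. It is open, because an avoiding path can be translated slightly. Denote its area by $A(t)=\pi\rho(t)^2$. For a vector field $X$, the flux into the moving disk is

$$F_i(X)=\int_{\partial D_i}\big((\dot x_i-X)\cdot\nu\big)^+\,ds,$$

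where $\nu$ is the outward normal. For constant $X$ it equals $\ell|\dot x_i-X|$.

We use the following facts. If $K$ is bounded and open with area $\pi\rho^2>0$, there is a convex 1-Lipschitz function $\varphi_K$ on the plane whose gradient carries normalized area on $K$ to normalized area on $B(0,1)$. This gradient is unique a.e. on $K$ [14], and the pointwise Hessian has determinant $\rho^{-2}$ a.e. on $K$ [15].

By the arithmetic–geometric mean inequality, $\Delta\varphi_K\ge(2/\rho)\mathbf 1_K$ as measures. A mollification $\varphi$ of $\varphi_K$ is smooth, convex and 1-Lipschitz. For measurable $K'\subset K$ it satisfies

$$\int_{K'}\Delta\varphi\ \ge\ \frac{2|K'|}{\rho}\tag{1}$$

up to an error that vanishes with the mollification radius.

**Lemma 1.** *Suppose $\ell\sum_i|\dot x_i|\le S$. Then $A(t)+St$ is nondecreasing. At almost every time,*

$$A'\ge\int_{K_t}\operatorname{div}X-\sum_iF_i(X)\tag{2}$$

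*for every $C^1$ field with $|X|\le1$, and*

$$A'\ge(2\pi\rho-L)^+-S.\tag{3}$$

*The same holds for evaders released from any bounded open set at any time.*

*Proof.* A disk of diameter $\ell$ that travels a distance $\lambda$ covers new area at most $\ell\lambda$. Evaders may stand still, so $A+St$ is nondecreasing.

Fix a time at which $A$ and all $x_i$ are differentiable, and let the evaders follow $X$ for a time $h$. Only points within $O(h)$ of $D_i$ can meet that disk. For a starting point $x_i+(r+y)\nu$ with $0<y=O(h)$, the $\nu$-component of its position relative to the agent after time $h'\le h$ is

$$r+y-h'(\dot x_i-X)\cdot\nu+o(h).$$

It can therefore be caught only if $y\le h((\dot x_i-X)\cdot\nu)^++o(h)$. These points have area at most $hF_i(X)+o(h)$. The flow has Jacobian $1+h\operatorname{div}X+o(h)$, which gives (2).

If $A>0$, take $X=\nabla\varphi$ with $\varphi$ a mollification of $\varphi_{K_t}$. Convexity gives $X(x_i+r\nu)\cdot\nu\ge X(x_i)\cdot\nu$. Hence

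$$F_i(X)\le\ell|\dot x_i-X(x_i)|\le\ell|\dot x_i|+\ell.$$

Now (1) and (2) give $A'\ge2\pi\rho-L-S$. Together with $A'\ge-S$, this is (3). ∎

Since $A+St$ is nondecreasing, increments of $A$ are at least the integrals of $A'$. By Gronwall's inequality, $A$ stays above any positive solution of the equation corresponding to (3) that starts at or below it.

**Theorem 1.** *Let $Nr^2<R_0^2$, and let the mean speed $\frac1N\sum_i|\dot x_i(t)|$ be at most $V_s$ at all times. If*

$$V_s<V_{LB}\sqrt{1-Nr^2/R_0^2}-V_T,$$

*then neither detection nor confinement with any margin is possible.*

*Proof.* We have $\rho(0)^2\ge1-Nr^2$, so the hypothesis gives $2\pi\rho(0)>L+LV_s$. By (3) with $S=LV_s$, the area tends to infinity. ∎

Some correction to [10, Theorem 1] is necessary. For the parameters $R_0=100$, $r=10$ and $N=32$ plotted there, $V_{LB}\approx0.98V_T$. Yet 32 stationary sensors cover the circumscribed regular 32-gon, whose side is less than $19.7$, and they confine the evaders within radius $100.5$.

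## III. Agents with a Shared Speed Budget: the Fence Sweep Process

In both of our processes, slow agents cover part of a moving boundary and fast agents maintain the rest.

A *controlled region* is a family of closed Jordan domains $\Omega_t$, $0\le t\le T$, with a jointly continuous boundary parametrization $\gamma(\sigma,t)$. The parameter circle is divided into finitely many fixed closed arcs of two kinds. A *fenced* arc is covered by sensors at all times. On a *free* arc, $\gamma$ is $C^2$, $\gamma_\sigma\ne0$, and the outward normal speed $v$ is at most 1. The *effort* of the region is

$$E(t)=\int_{\text{free arcs}}(1-v)\,ds.$$

A *fast group of rate $M$* consists of one or more agents flying abreast, with total sensor length $\lambda$ and speed limit $M/\lambda$. For $2\pi R<M$ put

$$\mathcal T_M(R)=\int_0^R\frac{2\pi\xi\,d\xi}{M-2\pi\xi}.$$

The next lemma is proved in Appendix A.

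**Lemma 2.** *Let $\delta>0$. In each case below, the conclusion holds for all sufficiently small $\lambda$, wherever in a given bounded set the fast group starts.*

*(a) Let the undetected evaders start in the set $\Omega_0$ of a controlled region, and let $M(t)>E(t)$ be continuous. A fast group of rate $M(t)$ can keep every undetected evader within $\delta$ of $\Omega_t$ for $0\le t\le T$.*

*(b) Let the undetected evaders start in a disk of radius $R<M/2\pi$. A fast group of rate $M$ can detect them all in time $\mathcal T_M(R)+\delta$, while keeping them within $\delta$ of that disk.*

In the fence process, all agents but one lie along the sides of a shrinking polygon. The remaining agent receives the rest of the speed budget, so its speed is of order $N$, and it sweeps the gaps.

**Theorem 2.** *Fix $R_0$, $V_T$, $V_s>0$ and $L=2Nr$. Require only that the mean speed be at most $V_s$ at all times, and let $N\to\infty$.*

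*If $V_s<V_{LB}-V_T$, both tasks are impossible for large $N$. If $V_s>V_{LB}-V_T$, detection and confinement with any fixed positive margin are possible for large $N$, and the optimal search time tends to*

$$\int_0^{R_0}\frac{2\pi R\,dR}{LV_s-V_T(2\pi R-L)^+}.\tag{4}$$

*Proof.* Since $Nr^2\to0$, the first claim follows from Theorem 1. Put $S=LV_s$. The solution of the equation corresponding to (3) takes time (4) to fall from $\pi$ to $0$, and $A(0)\to\pi$. This gives the lower bound on the time.

For the construction, take $m$ large and $\delta$ small, and put $\kappa=2m\tan(\pi/m)$. On $[\delta,1]$ choose a smooth, positive, nondecreasing function $\Gamma$ with

$$\min(L,\kappa R)-\delta\le\Gamma(R)<\min(L,\kappa R).$$

Let $\Omega_t$ be the regular $m$-gon of inradius $R(t)$ centered at the origin, where

$$\kappa R\dot R=\kappa R-\Gamma(R)-S+2\delta,\qquad R(0)=1.$$

The right side is at most $(\kappa-L)^+-S+3\delta<0$, so $R$ reaches $\delta$ in finite time.

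Fence the middle part of each side, of length $\Gamma(R)/m$, with a row of sensors moving perpendicular to that side. A sensor stops when it no longer meets this part. For large $N$ at least one agent is left over. The fence uses at most $(\Gamma+2m\ell)|\dot R|$ of the budget $S$, so the spare agent can be given the rate $M(t)=S-\delta-\Gamma|\dot R|$. The effort is

$$E=(\kappa R-\Gamma)(1+|\dot R|)=S-2\delta-\Gamma|\dot R|<M(t).$$

Lemma 2(a) brings the evaders into a disk of radius $2\delta$. The fence then stops, and Lemma 2(b) finishes the search in time $O(\delta)$. As $m\to\infty$ and $\delta\to0$, the total time tends to (4) and the margin used tends to zero. ∎

## IV. Agents with Two Speeds: the Herding Sweep Process

Now let $n$ slow agents have speed limit $V>0$, and let $k\ge1$ fast agents have speed limit $U$. Put

$$\varepsilon=\frac{2nr}{R_0},\qquad M=2krU.$$

Throughout this section $R_0$, $V_T$ and $V$ are fixed, and we let first $k/n\to0$ and then $\varepsilon\to0$. Thus an error is $o(\varepsilon)$ if, for each $\delta>0$, it is at most $\delta\varepsilon$ once $\varepsilon$ is small and $k/n$ is small in terms of $\varepsilon$ and $\delta$. The answers involve the function

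$$g(V,b)=\sqrt{V^2+V_T^2+2V_T\min(V,b)}.$$

The process rests on the fact that a circular evader region can be moved at no extra effort. Translating it with a velocity $w$, where $|w|\le1$, changes the effort density from $1$ to $1-w\cdot\nu$ and leaves the total unchanged. The work shifts to the trailing side, where slow agents can push inward indefinitely. Any speed that they cannot use for pushing carries them sideways, and the direction of herding turns with them.

Below, $b$ is the inward speed of the slow agents and $u$ is their sideways speed.

**Lemma 3.** *Fix $\delta>0$, $0<R_1<1$, and smooth functions $b,u\ge0$ on $[R_1,1]$ with $b^2+u^2<V^2$. Put $G=\sqrt{(1+b)^2+u^2}$, and let $M$ stay bounded. Suppose that the solution of*

$$2\pi R(1-\dot R)=M+\varepsilon(G(R)-\delta),\qquad R(0)=1,\tag{5}$$

*decreases to $R_1$, with $b+2\dot R$ at most a constant less than 1 that is independent of $\varepsilon$.*

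*For small $\varepsilon$ and then small $k/n$, the swarm can keep every undetected evader in $B(c(t),R(t)+2\varepsilon)$ until $R=R_1$. Here $c(0)=0$ and $|\dot c|=|b+\dot R|$.*

*Proof.* Let $e=(\cos\theta,\sin\theta)$ and $e^\perp=(-\sin\theta,\cos\theta)$. Define

$$\dot\theta=\frac uR,\qquad \dot c=-(b+\dot R)e,\qquad p=c+Re,\qquad q=p+\varepsilon\,\frac{ue+(1+b)e^\perp}{G}.$$

Then $\dot p=-be+ue^\perp$. Lay the slow sensors end to end along $[p,q]$, which has length $\varepsilon$. Each has velocity $\dot p+O(\varepsilon)$, so it obeys the speed limit.

Use polar coordinates about $c$, with the angle $\psi$ measured from $e$. The point $q$ has radius $R+h$ and angle $\alpha$, where

$$0<h\le\varepsilon,\qquad R\alpha=\varepsilon\frac{1+b}{G}+O(\varepsilon^2),\qquad \dot h,\dot\alpha=O(\varepsilon).$$

Fix a smooth $\zeta:[0,\infty)\to[0,1]$ with $\zeta(0)=1$ and $\zeta=0$ on $[1,\infty)$. Bound $\Omega_t$ by the fence $[p,q]$ and the free arc of polar radius

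$$R+h\,\zeta\big((\psi-\alpha)/\sqrt\varepsilon\big),\qquad\alpha\le\psi\le2\pi.$$

Since $u\ge0$, this region contains the closed disk of radius $R$ about $c$. It lies in the closed disk of radius $R+\varepsilon$.

The free arc departs from the circle only over an angle $\sqrt\varepsilon$, with height $O(\varepsilon)$ and slope $O(\sqrt\varepsilon)$. Its normal speed is therefore

$$v=\dot R-(b+\dot R)\cos\psi+O(\sqrt\varepsilon)\le\max(-b,\,b+2\dot R)+O(\sqrt\varepsilon)<1.$$

Its length is $2\pi R-R\alpha+O(\varepsilon^{3/2})$. The polar area formula gives $\frac d{dt}|\Omega_t|=2\pi R\dot R+O(\varepsilon^{3/2})$. The outward normal of the fence is $((1+b)e-ue^\perp)/G$, so

$$\int_{[p,q]}v\,ds=-\varepsilon\,\frac{b(1+b)+u^2}{G}+O(\varepsilon^2).$$

The integral of $v$ over the whole boundary equals $\frac d{dt}|\Omega_t|$. Consequently

$$E=2\pi R(1-\dot R)-\varepsilon\frac{(1+b)^2+u^2}{G}+O(\varepsilon^{3/2})=M-\delta\varepsilon+O(\varepsilon^{3/2})<M.$$

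Lemma 2(a), with $\lambda=\varepsilon k/n$, completes the proof. ∎

The matching lower bound holds for arbitrary speed limits $V_i$. It is proved in Appendix C.

**Lemma 4.** *Fix $\bar M\ge2\pi$. Let $R(0)=1$ and $\dot R=-\beta$, where $\beta=\bar M/(2\pi R)-1$, and fix $T$ with $R(T)>0$. Consider a sequence of swarms and processes with $L\to0$ and $\ell\sum_iV_i\to\bar M$. Suppose that $a(t)=A(t)-\pi R(t)^2$ is $O(L)$ uniformly on $[0,T]$. With $w(t)=\exp(-\int_0^t1/R)$,*

$$w(T)a(T)\ge\int_0^Tw\Big(\bar M-\ell\sum_ig(V_i,1+2\beta)\Big)dt-o(L).\tag{6}$$

*If $\bar M=2\pi$ and $K_t\subset B(0,1+o(1))$ uniformly on $[0,T]$, then $1+2\beta$ may be replaced by $0$.*

**Theorem 3.** *In the limit above, the critical speed $U_c$ of the fast agents satisfies*

$$2rkU_c=2\pi R_0V_T-2rnW+o(\varepsilon).$$

*For detection,*

$$W=g(V,V_T)=\begin{cases}V+V_T,&V\le V_T,\\ \sqrt{V^2+3V_T^2},&V\ge V_T.\end{cases}$$

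*For confinement with any margin $d(\varepsilon)\ge3\varepsilon R_0$ that tends to zero with $\varepsilon$,*

$$W=g(V,0)=\sqrt{V^2+V_T^2}.$$

*Proof.* For detection, choose constants $b<\min(V,1)$ and $u$ in Lemma 3 with $G\ge W-\delta$. Take $M=2\pi-\varepsilon(G-2\delta)$. Equation (5) becomes $2\pi R(1-\dot R)=2\pi+\delta\varepsilon$, so $R$ decreases to $1/2$, and $b+2\dot R\le b<1$. Lemma 3 followed by Lemma 2(b) detects every evader.

For confinement, do the same with $b=0$. Then $|\dot c|=|\dot R|$, so $|c|+R\le1$, and no undetected evader leaves $B(0,1+3\varepsilon)$. Since $\delta$ is arbitrary, this proves both upper bounds.

If a lower bound failed, there would be $\delta>0$ and a sequence of successful processes with $\varepsilon\to0$, $k/n\to0$ and

$$M+\varepsilon W\le2\pi-\delta\varepsilon.$$

Here $L\sim\varepsilon$ and $S=M+\varepsilon V\le2\pi$. By (3), success forces $2\pi\rho(t)\le S+L$ for all $t$, since otherwise $A\to\infty$. This gives $A-\pi\le2L$. At $t=0$ it also gives $S\ge2\pi-2L$. On any fixed interval $[0,T]$, (3) gives $A-\pi\ge-O(L)$.

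Lemma 4 therefore applies with $\bar M=2\pi$, $R\equiv1$ and $\beta=0$, in its second form for confinement. Since $g(U,\cdot)\le U+1$ and $k\ell=o(\varepsilon)$, it yields

$$2Le^{-T}\ge(1-e^{-T})\,\delta\varepsilon-o(\varepsilon).$$

This is false when $T$ is large. ∎

**Theorem 4.** *Fix $M>2\pi R_0V_T$, and put $W(R)=g\big(V,\frac{M}{\pi R}-V_T\big)$. In the same limit, the optimal search time is*

$$\int_0^{R_0}\frac{2\pi R\,dR}{M-2\pi RV_T}-2nr\int_0^{R_0}\frac{2\pi R\,W(R)\,dR}{(M-2\pi RV_T)^2}+o(\varepsilon).\tag{7}$$

*Proof.* Fix small $R_1$ and $\delta$. Choose smooth $b$ and $u$ in Lemma 3 with $b(R)<\min(V,M/(\pi R)-1)$ and $G\ge W-\delta$. Equation (5) gives $\dot R\le1-M/(2\pi R)$, so the condition on $b+2\dot R$ holds. Lemmas 3 and 2(b) give a search time of at most

$$\int_{R_1}^1\frac{2\pi R\,dR}{M-2\pi R+\varepsilon(W-2\delta)}+\mathcal T_M(R_1+2\varepsilon)+\varepsilon^2.$$

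Expanding in $\varepsilon$ and then letting $\delta,R_1\to0$ proves the upper bound.

For the lower bound it suffices to consider sequences of processes with search time $T_*\le T_0=\mathcal T_M(1)$. Put $M'=M+\varepsilon V+L$. By (3), $A'\ge2\pi\rho-M'$. Hence, for $t\le T_*$, we have $2\pi\rho(t)<M'$ and

$$\mathcal T_{M'}(\rho(0))-t\le\mathcal T_{M'}(\rho(t))\le T_*-t.\tag{8}$$

Take $R(t)$ as in Lemma 4 with $\bar M=M$, so that $\mathcal T_M(R(t))=T_0-t$. Fix $T<T_0$. By (8), eventually $T_*>T$ and $\rho=R+O(\varepsilon)$ on $[0,T]$. Thus Lemma 4 applies. Here $w=(M-2\pi)/(M-2\pi R)$ and $1+2\beta=M/(\pi R)-1$, so

$$\frac{a(T)}{M-2\pi R(T)}\ge-\varepsilon\int_0^T\frac{W(R)\,dt}{M-2\pi R}-o(\varepsilon).$$

Expanding the right inequality of (8) at $t=T$ gives

$$T_*\ge T_0+\frac{a(T)}{M-2\pi R(T)}-C\varepsilon R(T)^2-o(\varepsilon),$$

with $C$ independent of $T$. Substitute $dt=-2\pi R\,dR/(M-2\pi R)$ and let $T\to T_0$ to obtain (7). ∎

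## V. Comparative Analysis of the Sweep Processes

Let $N\to\infty$ with $L$ fixed. The equation for the spiral critical speed in [10, Corollary 1] then becomes

$$V_s\sqrt{\frac{V_s-V_T}{V_s+V_T}}=V_{LB}.$$

The limiting critical mean speeds, in units of $V_T$, are as follows. The first two processes use equal speeds, while the third uses one very fast agent.

| $V_{LB}$ | Circular pincer [10] | Spiral pincer [10] | Fence (optimal) |
|---|---|---|---|
| 1 | 2 | 1.84 | 0 |
| 2 | 4 | 2.88 | 1 |
| 5 | 10 | 5.93 | 4 |

For the swarms of Section IV, the next table gives the value $W$ of one slow agent, also in units of $V_T$.

| $V$ | Swept area alone | Confinement | Detection |
|---|---|---|---|
| 0.5 | 0.5 | 1.12 | 1.50 |
| 1 | 1 | 1.41 | 2.00 |
| 2 | 2 | 2.24 | 2.65 |
| 5 | 5 | 5.10 | 5.29 |

For confinement, a slow agent with fast partners attains Washburn's rate even against smart evaders. For detection it exceeds that rate at every $V>0$. There is thus a range of $U$ in which the swarm can detect every evader, but only by allowing some to move beyond the confinement margin.

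The value $V+V_T$ permitted by Theorem 1 is reached exactly when $V\le V_T$. The formula changes at $V_T$ because a disk of evaders cannot be herded faster than they can run.

## VI. Conclusions and Future Research Directions

We found the limiting critical speed and search time of large swarms with a shared speed budget. For swarms with two speeds we found the first-order value of a slow agent, which depends on the task. All four theorems also hold for disk sensors of radius $r$, since the lower bounds use disks and the processes use only segments.

Three questions remain open. One is the two-speed problem when $\varepsilon$ is not small. Another is the case of several different speeds below $V_T$: Lemma 4 still applies, but the agents prefer different herding speeds. The third is how small $k/n$ must be for herding to pay.

## Appendix A

This appendix proves Lemma 2.

*Sweeping a rectangle.* Let $Q=[0,a_1]\times[0,a_2]$ with $3a_2<M$. Put $\vartheta=(a_2+\lambda)\lambda/M$ and $\lambda'=\lambda-3\vartheta$. In stroke $j=0,1,\dots$ the group crosses $Q$ vertically, covering the abscissas $[j\lambda'-\vartheta,\,j\lambda'-\vartheta+\lambda]$, and then shifts right by $\lambda'$. This takes time at most $\vartheta$.

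An undetected evader that stays in $Q$ has abscissa at least $j\lambda'$ when stroke $j$ begins. This is clear for $j=0$. If it holds for $j$ and the abscissa is at most $j\lambda'+\lambda-2\vartheta$, the evader remains within the covered abscissas during the stroke and is met. Otherwise its abscissa exceeds $(j+1)\lambda'$ when the next stroke begins.

All evaders that stay in $Q$ are therefore detected in time

$$\left(\frac{a_1}{\lambda'}+1\right)\vartheta\ \longrightarrow\ \frac{a_1a_2}{M-3a_2}\qquad(\lambda\to0).\tag{9}$$

The time needed to reach $Q$ and turn the group also tends to zero.

*The schedule for (a).* Fix a small $\eta>0$. Divide $[0,T]$ into periods of length $\tau$. Divide each free arc into equal parameter intervals, called blocks, of length $\omega\asymp\tau^{2/3}$. Here $o(\cdot)$ refers to $\tau\to0$, so $\omega^2=o(\tau)$ and $\tau=o(\omega)$. Call a block *terminal* if it is within parameter distance $\eta$ of an end of its arc. Let $\Lambda$ bound $1+|\gamma_t|$ on the free arcs.

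In each period give each block a rectangle, evaluating $\gamma_\sigma$, $v$ and $M$ at the block's midpoint $\sigma$ and the start of the period. The tangential range is centered at zero and has length $(1+\eta)|\gamma_\sigma|\omega$. The outward normal range is $[-2\Lambda\tau,2\Lambda\tau]$ for a terminal block and $[-\eta\tau,(1-v+\eta)\tau]$ otherwise.

Give the block a time slot of length $(1+\eta)/M$ times the area of its rectangle. If the slot begins at $t_1$, place the rectangle in the tangent and normal frame at $\gamma(\sigma,t_1)$. The slots of one period have total length

$$\tau\,\frac{E+O(\eta)+o(1)}{M}<\tau.$$

Run them consecutively in a fixed order from the start of the period. Each lasts $o(\tau)$. By uniform continuity, successive slots of one block begin $(1+o(1))\tau$ apart. By (9), each rectangle can be swept within its slot once $\tau$, and then $\lambda$, is small.

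*No long excursions.* Suppose an undetected evader leaves $\Omega_t$ at time $t_0$ and stays outside, undetected, until $t_0+2\tau\le T$. It leaves through a block of a free arc. The next slot of that block begins at some $t_1\le t_0+(1+o(1))\tau$.

In the frame of that slot, the exit point has normal coordinate $-v(t_1-t_0)+O(\omega^2)$. Throughout the slot, the evader's normal coordinate is thus at most $(1-v)\tau+o(\tau)$, and its absolute value is at most $\Lambda\tau+o(\tau)$. The tangential coordinate has absolute value at most $|\gamma_\sigma|\omega/2+o(\omega)$.

If the block is not terminal, compactness gives a neighborhood of size independent of $\tau$ in which $\Omega_{t_1}$ is the region below a $C^2$ graph tangent to the axis. The evader is on or above this graph at time $t_1$, so its normal coordinate is at least $-o(\tau)$ during the slot.

In either case the evader stays in the rectangle and is detected, a contradiction. Every undetected evader is therefore within $2\Lambda\tau$ of $\Omega_t$, which proves (a).

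*Proof of (b).* Apply (a) to concentric disks with $2\pi R(1-\dot R)=M-\eta$, until $R=\eta$ and the evaders lie within radius $2\eta$. By (9), the concentric square of side $6\eta$ can be swept in time $O(\eta^2)<\eta$, before any evader leaves it. Now take $\eta$ small. ∎

## Appendix B

This appendix records a standard consequence of Bonnesen's inequality. Let $P(K)$ be the perimeter of $K$, that is, the supremum of $\int_K\operatorname{div}X$ over compactly supported $C^1$ fields with $|X|\le1$.

**Lemma 5.** *Let $K$ be bounded with area $\pi\rho^2$, where $\rho$ lies in a fixed compact subset of $(0,\infty)$. If $P(K)\le2\pi\rho+D$ with $D>0$ small, then for some point $c$,*

$$|K\setminus B(c,\rho+C\sqrt D)|+|B(c,\rho-C\sqrt D)\setminus K|\le CD^2.$$

*Proof.* By approximation in area and perimeter, we may assume that $K$ is bounded by finitely many disjoint smooth Jordan curves. Let their lengths be $p_0\ge p_1\ge\cdots$.

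The isoperimetric inequality gives $4\pi|K|\le\sum p_j^2\le p_0P(K)$. Thus $p_0\ge2\pi\rho-D$, and the other curves have total length at most $2D$. So $K$ differs from the interior $K^*$ of the longest curve by area at most $D^2/\pi$.

Bonnesen's inequality for Jordan curves [16] states that

$$\pi^2(R_{\rm out}-R_{\rm in})^2\le p_0^2-4\pi|K^*|,$$

where $R_{\rm out}$ and $R_{\rm in}$ are the circumradius and inradius of $K^*$. The right side is $O(D)$, so both radii are $\rho+O(\sqrt D)$. Take $c$ to be the center of a largest inscribed disk. Then $K^*$ lies within distance $2R_{\rm out}-R_{\rm in}$ of $c$. ∎

## Appendix C

This appendix proves Lemma 4. Since (6) is a statement about a lower limit, we may pass to subsequences.

Call $t\in[0,T]$ *round* if $P(K_t)\le2\pi\rho(t)+5L$. At such times Lemma 5 provides a center $c(t)$. Uniformly over round times, $K_t$ differs from $B(c(t),R(t))$ by area $o(1)$.

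*Step 1: the center moves at speed at most $1+\beta$.* Let $s\le t$ be round. Apply (3) to evaders released at time $s$ from $K_s\cap B(c(s),R(s))$. At time $t$ the survivors occupy area at least $\pi R(t)^2-o(1)$. They lie both in $K_t$ and in $B(c(s),R(s)+t-s)$. Hence all but $o(1)$ of the area of $B(c(t),R(t))$ lies in the latter disk, and

$$|c(t)-c(s)|\le t-s+R(s)-R(t)+o(1)=\int_s^t(1+\beta)+o(1).$$

Along a subsequence, the closures of the graphs of $c$ converge in the Hausdorff metric. The limit is the graph of a function on a closed set that satisfies this inequality without error. Extend it by linear interpolation in the variable $\int_0^t(1+\beta)$, and by constants at the ends.

We obtain a fixed curve $\bar c$ on $[0,T]$ with $|\dot{\bar c}|\le1+\beta$, such that $c-\bar c\to0$ uniformly on round times. If there are no round times, take $\bar c=0$. In the confined case we may also take $\bar c=0$.

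Put $b=1+2\beta$ in general and $b=0$ in the confined case. In both cases $b$ is nondecreasing and $\beta+|\dot{\bar c}|\le b$.

*Step 2: a bound at each time.* Fix $0<\eta<R(T)/4$. Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to 1 on $[-\eta,\eta]$ and to 0 outside $[-2\eta,2\eta]$. Put

$$y=|x-\bar c|-R,\qquad e=\frac{x-\bar c}{|x-\bar c|},\qquad Y=\chi(y)e.$$

We claim that, uniformly for almost every $t$,

$$A'\ge2\pi\rho-\ell\sum_i|\dot x_i-Y(x_i)|-(C\eta+o(1))L,\tag{10}$$

with $C$ independent of $\eta$.

Every field in (2) has $F_i(X)\le\ell|\dot x_i|+\pi\ell$. If $t$ is not round, taking the supremum over $X$ gives

$$A'\ge2\pi\rho+(5-\pi)L-\ell\sum_i|\dot x_i|.$$

This implies (10), because $|Y|\le1<5-\pi$.

If $t$ is round, use $X=\chi(y)\nabla\varphi$, where $\varphi$ is a mollification of $\varphi_{K_t}$. Take the mollification radius at most $L$, and so small that the error in (1) is at most $L^2$.

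Let $\chi_1$ equal 1 where $y\le0$ and $\chi(y)$ elsewhere, and let $\chi_0=\chi_1-\chi(y)\ge0$. The divergence of $\chi_0\nabla\varphi$ integrates to zero over the plane, so

$$\int_{K_t}\operatorname{div}X=\int_{K_t}\operatorname{div}(\chi_1\nabla\varphi)+\int_{\mathbb R^2\setminus K_t}\operatorname{div}(\chi_0\nabla\varphi).$$

By Lemma 5, the sets $K_t\cap\{y>\eta\}$ and $\{y<-\eta\}\setminus K_t$ have area $O(L^2)$. The terms containing $\nabla\chi_1$ or $\nabla\chi_0$ are integrated only over these sets. Since $\Delta\varphi\ge0$, (1) gives

$$\int_{K_t}\operatorname{div}X\ge\int_{K_t\cap\{y\le\eta\}}\Delta\varphi-O_\eta(L^2)\ge2\pi\rho-O_\eta(L^2).\tag{11}$$

We next show that $X$ is uniformly close to $Y$. Choose one round time for each process of the sequence. After passing to a subsequence and adding constants, the times converge and the functions $\varphi_{K_t}$ converge locally uniformly to a convex 1-Lipschitz function $\varphi_\infty$.

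Their gradients converge a.e., and $K_t$ converges in area to $B(\bar c,R)$. Thus $\nabla\varphi_\infty$ transports this disk to the unit disk. By uniqueness, it equals $(x-\bar c)/R$ there. Convexity along rays and the Lipschitz bound force $\nabla\varphi_\infty=e$ outside the disk, so $\varphi_\infty$ is $C^1$.

When differentiable convex functions converge pointwise to a differentiable convex function, their gradients converge locally uniformly [17, Theorem 25.7]. This applies to the mollifications. Since the round times were chosen arbitrarily,

$$\sup|X-Y|\le\frac{2\eta}{R(T)}+o(1)$$

uniformly over round times. As $Y$ is Lipschitz and $r\to0$,

$$F_i(X)\le\ell|\dot x_i-Y(x_i)|+(C\eta+o(1))\ell.$$

Together with (2) and (11), this proves (10).

*Step 3: averaging along one agent's path.* Let $\Psi'=\chi$ with $\Psi(0)=0$. Put $\Psi_i(t)=\Psi(y(x_i(t),t))$, so that $|\Psi_i|\le2\eta$. With $z_i=-Y(x_i)\cdot\dot x_i$, we have almost everywhere

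$$\dot\Psi_i=-z_i+\chi(y)(\beta-e\cdot\dot{\bar c})\le b-z_i.$$

Write $g_i=g(V_i,b)$. When $b\ge V_i$, we have $|\dot x_i-Y(x_i)|\le V_i+1=g_i$. The times with $b<V_i$ form an initial interval. On it, concavity of the square root gives

$$|\dot x_i-Y(x_i)|\le\sqrt{V_i^2+1+2z_i}\le g_i+\frac{z_i-b}{g_i}\le g_i-\frac{\dot\Psi_i}{g_i}.$$

On this interval $w/g_i$ and its derivative are bounded independently of $V_i$, since $g_i\ge1$. Integration by parts yields

$$\int_0^Tw\,|\dot x_i-Y(x_i)|\,dt\le\int_0^Twg_i\,dt+C\eta.\tag{12}$$

*Step 4: integration.* We have $2\pi\rho=2\pi R+a/R+O(L^2)$ and $(\pi R^2)'=2\pi R-\bar M$. Hence

$$(wa)'=w\,(A'-2\pi\rho+\bar M)+O(L^2).$$

Also $a(0)\ge-N\pi r^2\ge-L^2$, and the singular part of $dA$ is nonnegative by Lemma 1. Integrating and using (10) and (12) gives (6) with error $(C\eta+o(1))L$. Since $\eta$ is arbitrary, the lemma follows. ∎
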